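# Supervised Rank Selection Below the Spectral Threshold in Ultra-High-Dimensional Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised low-rank models explain an $n\times p$ data matrix and a response through shared latent factors. Das et al. (2026) proved that their SOLAR criterion selects the number of factors consistently when the weakest singular value $d$ satisfies $d^2/\sigma^2\gg(n+p)\log(np)$. Methods that use the matrix alone reach the spectral threshold $d^2/\sigma^2=\sqrt{np}$ and cannot pass it. We show that a single response makes the rank estimable polynomially far below this threshold. For Gaussian noise, bounded rank and any $p\ge n$, we give a penalized selector that needs neither noise variance and is consistent when an explicit signal index outgrows an arbitrarily slowly diverging penalty. If the response has bounded signal-to-noise ratio and no factor approaches the spectral threshold, divergence of the index is also necessary. For $k$ weak factors of comparable but separated strengths, each explaining a fixed share of the response, the sharp condition is $d^2/\sigma^2\gg\sqrt p\,n^{(k-1)/(2k-1)}$. Factors above the threshold may be present and arbitrarily strong.

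## 1 Introduction

Array-based DNA methylation studies record close to a million features on roughly a thousand samples, often together with an outcome such as age-adjusted epigenetic age. Low-rank models summarize these data by a few latent factors, and the number retained determines which biological signals are examined afterwards. A factor can matter for the outcome while accounting for very little methylation variance. It is therefore useful to know how weak a factor can be and still be counted.

Das et al. (2026) studied rank selection in a Gaussian supervised factor model. Their Theorem 2 gives consistency of a BIC-type criterion when the weakest squared singular value, in noise units, dominates $(n+p)\log(np)$. Random matrix theory identifies a smaller scale: a factor produces an outlying singular value once its squared strength exceeds $\sqrt{np}$ (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012; Feldman, 2021). In the closely related spiked covariance model, this threshold is reached by eigenvalue tests (Kritchman and Nadler, 2009), calibrated information criteria (Chakraborty et al., 2020; Hu et al., 2020) and Lanczos methods (Abi Younes et al., 2025). BIC and singular BIC need stronger signals (Bai et al., 2018; Drton et al., 2026). Below the threshold, the eigenvalue distributions for different ranks are mutually contiguous (Onatski et al., 2014).

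Auxiliary information is known to help with weak factors, but three gaps remain. First, the theory of screening-based supervised principal components (Bair et al., 2006; Giglio et al., 2023; Hounyo and Li, 2026) relies on a subset of features on which the factors are strong. Second, Lettau and Pelger (2020) use mean returns to detect factors that ordinary principal components miss, but do not determine when all factors can be counted. Third, a scalar response singles out only one direction of the latent space. At the population level, Krylov iteration can still separate components with distinct eigenvalues (Helland, 1988). To our knowledge, the signal needed to do so below the spectral threshold has not been determined.

We address these gaps with a selector that matches a few quadratic forms in the response, and with a corresponding lower bound. Several ingredients come from earlier work. Spectral measures of spiked matrices in a given direction were analyzed by Noiry (2019), and Abi Younes et al. (2025) use random directions to count outliers. Moment comparison, Gauss quadrature and the rate $n^{-1/(4k-2)}$ are familiar from finite mixtures (Lindsay, 1989; Heinrich and Kahn, 2018; Wu and Yang, 2020). Our lower bound adapts the Gaussian tilting of spherical integrals used by Guionnet and Maïda (2005) and Onatski et al. (2014). The contribution here is the necessary and sufficient condition for supervised rank selection, valid for every $p\ge n$.

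Section 2 describes the model, Section 3 defines the selector, and Section 4 states the results. Section 5 compares signal requirements, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Weak Factors in the Supervised Low-Rank Model

We use the model of Das et al. (2026),
$$
X=HDV^\top+E,\qquad w=H\beta+\varepsilon. \tag{1}
$$
The matrices $H\in\mathbb R^{n\times q_0}$ and $V\in\mathbb R^{p\times q_0}$ have orthonormal columns, and $D=\operatorname{diag}(d_1,\dots,d_{q_0})$ with $d_1\ge\dots\ge d_{q_0}>0$. The variables $E_{ij}\sim N(0,\sigma^2)$ and $\varepsilon_i\sim N(0,\tau^2)$ are independent, with $\sigma,\tau>0$. All parameters may depend on $n$, and $q_0=0$ is allowed. Put
$$
\gamma=\sqrt{n/p},\qquad \theta_j=\frac{d_j^2}{\sigma^2\sqrt{np}},\qquad b_j=\frac{\beta_j^2}{\|\beta\|^2+n\tau^2}.
$$
The spectral threshold is $\theta_j=1$, and $b_j$ is the share of $\mathbb E\|w\|^2$ due to factor $j$. We ask three questions.

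1. Can one response reveal several factors with $\theta_j<1$?
2. How must the strengths $\theta_j$, their spacing and the shares $b_j$ combine for this to be possible?
3. Does knowledge of $\sigma$ or $\tau$ change the answer?

To treat both cases for $\tau$ together, set $\iota=1$ if $\tau$ is unknown and $\iota=0$ if it is known.

## 3 Penalized Rank Selection with Response-Weighted Resolvents

### 3.1 Spectral and Supervised Summaries

Fix an upper bound $q_{\max}\ge1$ on the rank, and let $\lambda_j(\cdot)$ denote the $j$th largest eigenvalue. Define
$$
\hat\sigma^2=\frac{\sum_{j>q_{\max}}\lambda_j(XX^\top)}{(n-q_{\max})p},\qquad
\hat S=\frac{\hat\sigma^{-2}XX^\top-(n+p)I}{\sqrt{np}},\qquad u=\frac w{\|w\|}.
$$
For $j\le q_{\max}$, let $\hat t_j\in(0,1]$ solve
$$
\hat t_j+1/\hat t_j=\max\{\lambda_j(\hat S),2\}.
$$
This inverts the usual outlier formula and estimates $1/\max(\theta_j,1)$.

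Let $\mathcal Z=\{2,3,\dots,2q_{\max}\}$, and for $z\in\mathcal Z$ put
$$
\hat F(z)=1-(z-\gamma)\,u^\top\{\hat S+(z+z^{-1})I\}^{-1}u. \tag{2}
$$
A generalized inverse may be used if the matrix is singular. When $\tau$ is known, add $0$ to $\mathcal Z$ and set $\hat F(0)=1-n\tau^2/\|w\|^2$. We will show that $\hat F(z)$ is within $O_p(n^{-1/2})$ of
$$
F(z)=\sum_{j\le q_0}\frac{r_j^2\theta_j}{z+\theta_j},\qquad r=H^\top u, \tag{3}
$$
however large or small the $\theta_j$ are. Weak factors contribute to $F$ even though they produce no outliers.

### 3.2 Penalized Objective

A *candidate of rank $q$* consists of strengths $\theta'_1\ge\dots\ge\theta'_q>0$ and weights $\omega'_1,\dots,\omega'_q\ge0$. Set $\theta'_j=0$ for $j>q$. The candidate is *admissible* if
$$
\bigl|\hat t_j-1/\max(\theta'_j,1)\bigr|\le 1/\log n\qquad\text{for all }j\le q_{\max}.
$$
Define the lack of fit
$$
\Delta_q=\inf\ \sqrt n\,\max_{z\in\mathcal Z}\Bigl|\hat F(z)-\sum_{j\le q}\frac{\omega'_j\theta'_j}{z+\theta'_j}\Bigr|,
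$$
where the infimum is over admissible candidates of rank $q$ and $\inf\emptyset=\infty$. Given any sequence $a_n\to\infty$, the selected rank is the smallest minimizer
$$
\hat q=\operatorname*{arg\,min}_{0\le q\le q_{\max}}\{\Delta_q+a_nq\}. \tag{4}
$$
After one eigendecomposition of the $n\times n$ matrix $XX^\top$, only minimizations in at most $2q_{\max}$ variables remain.

## 4 Theoretical Properties

We use two assumptions, the second only for lower bounds.

- **(B1)** $n\to\infty$, $p\ge n$, and $q_0\le q_{\max}$ with $q_{\max}$ fixed.
- **(B2)** $\|\beta\|^2=O(n\tau^2)$.

There is no upper limit on $p$ or $d_1$, and $H$ and $V$ are arbitrary.

We first explain why the criterion has to change. SOLAR maximizes
$$
-\frac{\|X-HDV^\top\|_F^2}{2\sigma^2}-\frac{\|w-H\beta\|^2}{2\tau^2}-\frac{\|D\|_F^2}{2\rho^2}-\frac{\|\beta\|^2}{2g^2}-\frac\kappa2\log(np)\{q(n+p-2q)+2q\}
$$
over parameters of rank $1\le q\le q_{\max}$. Here $\rho,g>0$, and $\kappa$ is bounded away from zero.

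**Proposition 1 (Underfitting by the BIC-type penalty).** *Under (B1), if $d_1^2=o(\sigma^2p\log p)$, then SOLAR selects rank one with probability tending to one, whatever $\beta$ and $\tau$ are.*

Thus SOLAR can miss factors that lie far above the spectral threshold. The behavior of (4) is governed by the *signal index*
$$
\mathcal I_n(x)=\sqrt n\min_{j\le q_0:\ \theta_j\le x}\ b_j\,\theta_j^{\,\iota}\prod_{i\le q_0,\ i\ne j}\min\{1,(\theta_i-\theta_j)^2\}, \tag{5}
$$
with $\min\emptyset=\infty$. Call a selector $\tilde q$ *conservative* if $\Pr(\tilde q>q_0)\to0$ along every parameter sequence satisfying (B1).

**Theorem 1 (Rank-selection consistency).** *The selector (4) is conservative. If (B1) holds and $\mathcal I_n(1+\delta)/a_n\to\infty$ for some $\delta>0$, then*
$$
\Pr(\hat q=q_0)\to1.
$$

The selector does not depend on $\delta$. The assumptions of Das et al. force $\theta_{q_0}\to\infty$, so the index is eventually infinite. Theorem 1 therefore covers all of their parameter sequences with $p\ge n$. It also covers sequences in which every $\theta_j$ tends to zero. The next result shows that the index cannot be improved.

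**Theorem 2 (Necessity of the signal condition).** *Suppose that (B1) and (B2) hold and that $\mathcal I_n(1-\delta)=O(1)$ for some $\delta\in(0,1)$. There are parameters $(D',\beta',\tau')$ of rank $q_0-1$, with the same $\sigma$ and with $\tau'=\tau$ if $\iota=0$, and priors on the singular vectors of the two models, under which the two laws of $(X,w)$ are mutually contiguous. Consequently every conservative selector, even one that is given $\sigma$, satisfies*
$$
\inf_{H,V}\Pr(\tilde q=q_0)\to0.
$$

The law of $X$ does not depend on $\beta$. Taking $\beta=0$ therefore shows that no conservative selector based on $X$ alone is consistent once some $\theta_j\le1-\delta$. Together, the two theorems give a characterization.

**Corollary 1 (Exact condition).** *Assume (B1), (B2) and $\liminf_n\min_j|\theta_j-1|>0$. A conservative selector with $\inf_{H,V}\Pr(\tilde q=q_0)\to1$ exists if and only if $\mathcal I_n(1)\to\infty$.*

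Under a relative eigengap, which Das et al. also assume, the condition becomes an explicit rate.

**Corollary 2 (Optimal strength for $k$ weak factors).** *Assume (B1), let $\tau$ be unknown, and fix $k\ge1$ and $c,\delta\in(0,1)$. Suppose that $\theta_j\ge1+\delta$ for $j\le q_0-k$. Suppose also that the last $k$ factors have $b_j\ge c$, and that consecutive ones among them satisfy $d_{j+1}\le(1-c)d_j$. If*
$$
L_n:=\frac{d_{q_0}^2}{\sigma^2\sqrt p\;n^{(k-1)/(2k-1)}}\to\infty, \tag{6}
$$
*then (4) is consistent whenever $a_n=o(\min\{L_n,\sqrt n\})$. Conversely, if (B2) holds and the last $k$ values of $d_j^2$ are $O(\sigma^2\sqrt p\,n^{(k-1)/(2k-1)})$, then the conclusion of Theorem 2 holds.*

For $q_0=k=1$, (6) is the classical $\sqrt p$ rate for detecting a Gaussian mean (Ingster and Suslina, 2003), applied to $X^\top u$. The corollary shows that this rate survives unknown strong factors, and gives the price of each further weak factor.

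## 5 Signal Requirements at Methylation-Array Scale

The table lists the scale that $d_{q_0}^2/\sigma^2$ must exceed. The last column evaluates it at the dimensions of the cohort analyzed by Das et al., $n=1051$ and $p=865{,}859$. These values omit constants and are not finite-sample guarantees.

| Setting | Scale | Value |
|---|---|---|
| Das et al. (2026), Theorem 2 | $(n+p)\log(np)$ | $1.8\times10^7$ |
| Best possible from $X$ alone | $\sqrt{np}$ | $3.0\times10^4$ |
| Corollary 2, three weak factors | $\sqrt p\,n^{2/5}$ | $1.5\times10^4$ |
| Corollary 2, two weak factors | $\sqrt p\,n^{1/3}$ | $9.5\times10^3$ |
| Corollary 2, one weak factor | $\sqrt p$ | $9.3\times10^2$ |

The index also describes weak supervision. Consider $k$ relatively separated weak factors with strengths of order $\theta\to0$ and shares $b_j\asymp n^{-\alpha}$, the other factors being above the threshold. Then
$$
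\mathcal I_n(1)\asymp n^{1/2-\alpha}\theta^{2k-2+\iota}.
$$
The response thus lowers the threshold exactly when $\alpha<1/2$. Knowing $\sigma$ changes nothing, whereas knowing $\tau$ removes one power of $\theta$.

## 6 Discussion

The spectral threshold is not the limit for rank selection in model (1). A sufficiently informative response turns the counting of weak factors into a moment problem with noise level $n^{-1/2}$. The index (5) measures how far that problem is from having a solution with one factor fewer.

The results have limitations. The necessary and sufficient conditions need not agree when some $\theta_j\to1$, and necessity is proved only under (B2). Attaining the exact boundary requires $a_n$ to grow more slowly than the index, so a default such as $a_n=\log\log n$ costs that factor. Counting a weak factor does not imply that its loadings can be recovered. Finally, the analysis is asymptotic and uses the white Gaussian noise of (1). We report no numerical experiments, and correlated noise would require a different calibration of (2).

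---

# Supplementary Material

## A Technical Assumptions and Detailed Proofs

### A.1 Conventions and Standard Results

By rescaling, we take $\sigma=1$. Write
$$
S=\{XX^\top-(n+p)I\}/\sqrt{np},\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_{q_0}).
$$
Constants $c,C>0$ do not depend on $n$, and "with high probability" means with probability tending to one. Matrix errors are in operator norm. All arguments also apply along subsequences.

We write $P\triangleleft Q$ if $Q(B_n)\to0$ implies $P(B_n)\to0$. This holds if $\mathrm{KL}(P\|Q)=O(1)$, and also if $(dQ/dP)^{-1}=O_p(1)$ under $P$. We use the following published results.

**(R1)** For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt b-\sqrt a-x,\sqrt b+\sqrt a+x]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(R2)** An $n\times b$ standard Gaussian matrix can be written as $O_1LO_2^\top$, where $O_1,O_2$ are orthogonal, $O_1e_1=e_1$, and $L$ is lower bidiagonal with $L_{ii}\sim\chi_{b-i+1}$ and $L_{i+1,i}\sim\chi_{n-i}$ for $i<\min(n,b)$ (Dumitriu and Edelman, 2002).

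**(R3)** Consider independent, identically distributed random vectors with finite nonsingular covariance. If some partial sum has a bounded density, then the densities of the standardized sums converge uniformly to the Gaussian density (Bhattacharya and Rao, 1976, Theorem 19.1).

**(R4)** Let $\langle\cdot\rangle$ denote the Haar average over $N\times k$ matrices with orthonormal columns. If $Y\in\mathbb R^{N\times k}$ has density $g$, then $Y^\top Y$ has density $c_{N,k}\det(\Gamma)^{(N-k-1)/2}\langle g(\cdot\,\Gamma^{1/2})\rangle$ at $\Gamma\succ0$ (Muirhead, 1982, Theorem 2.1.14).

**(R5)** Let $\mu$ be a positive measure with exactly $k$ atoms. Its Gauss rule $\mu'$ is a positive measure with $k-1$ atoms in the convex hull of the support of $\mu$. For every smooth $f$ there is a point $\xi$ in that hull such that
$$
\int f\,d(\mu-\mu')=\frac{f^{(2k-2)}(\xi)}{(2k-2)!}\,\mathcal E,\qquad \mathcal E=\min_{\pi}\int\pi^2d\mu, \tag{7}
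$$
where the minimum is over monic polynomials of degree $k-1$ (Gautschi, 2004, Section 1.4). For $k=1$ this holds with $\mu'=0$.

### A.2 Proof of Proposition 1

Put $c_1=\rho^2/(\rho^2+1)$ and $c_2=g^2/\{\tau^2(g^2+\tau^2)\}$. Maximize the objective, without its rank penalty, over $D$ and $\beta$. Up to a term that does not depend on the parameters, the result is
$$
\frac{c_1}2\sum_{j\le q}(h_j^\top Xv_j)^2+\frac{c_2}2\|H^\top w\|^2\le\frac12\sum_{j\le q}\lambda_j(\Psi),\qquad \Psi=c_1XX^\top+c_2ww^\top .
$$
The bound is attained when $q=1$. By interlacing and (R1),
$$
\lambda_2(\Psi)\le\|X\|^2\le(d_1+\|E\|)^2=o_p(p\log p).
$$
Every $q\ge2$ therefore gains $o_p(p\log p)$ over rank one, while its penalty is larger by at least $cp\log p$. ∎

### A.3 Accuracy of the Summaries

**Lemma 1.** *Let $Z$ be an $n\times(p-m)$ standard Gaussian matrix with $p\ge n$ and $0\le m\le q_{\max}$. Put $A=\{ZZ^\top-(n+p)I\}/\sqrt{np}$. Then $\|A\|\le2+O_p(n^{-1/2})$. For deterministic $t=t_n$ with $1-|t|\ge1/(4\log n)$, put*
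$$
G=\{(1+t^2)I-tA\}^{-1},\qquad \nu_n=n^{-1/2}(1-|t|)^{-5}.
$$
*If $x,y$ are independent of $Z$ and have norms $O_p(1)$, then*
$$
\frac{\operatorname{tr}G}n=\frac1{1+\gamma t}+O_p(\nu_n),\qquad x^\top Gy=\frac{x^\top y}{1+\gamma t}+O_p(\nu_n).
$$

*Proof.* By (R1), the spectrum of $ZZ^\top$ lies between $(\sqrt p-\sqrt n)^2-O_p(\sqrt p)$ and $(\sqrt p+\sqrt n)^2+O_p(\sqrt p)$. The lower bound is trivial if $p-m<n$. This proves the first claim and shows that $\|G\|\le2(1-|t|)^{-2}$ with high probability.

Let $J=O_1^\top AO_1$, with $O_1$ from (R2). Put $N=\lfloor n/2\rfloor$ and $e_0=0$. The means and variances of the chi variables give, for $i\le N$,
$$
Je_i=e_{i-1}+e_{i+1}-\gamma1_{\{i=1\}}e_1+\xi_i,\qquad \mathbb E\|\xi_i\|\le C(n^{-1/2}+i/n).
$$
For $v=\sum_{i\le N}t^{i-1}e_i$, it follows that
$$
\{(1+t^2)I-tJ\}v=(1+\gamma t)e_1+t^{N+1}e_N-t^Ne_{N+1}-\sum_{i\le N}t^i\xi_i .
$$
The last three terms have total norm $O_p\{n^{-1/2}(1-|t|)^{-2}\}$. Apply the inverse matrix, take the first coordinate, and divide by $1+\gamma t\ge1-|t|$. Since $O_1e_1=e_1$, we obtain
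$$
e_1^\top Ge_1=(1+\gamma t)^{-1}+O_p(\nu_n).
$$

The law of $A$ is orthogonally invariant. Given the spectrum and an independent unit vector $x$, the form $x^\top Gx$ therefore has mean $\operatorname{tr}G/n$ and variance at most $2\|G\|^2/n$. Taking $x=e_1$ gives the trace estimate. The bilinear estimate follows by polarization. ∎

**Lemma 2.** *Assume (B1). Let $t_j=1/\max(\theta_j,1)$, with $t_j=1$ for $j>q_0$.*

*(a) With high probability, $\max_{j\le q_{\max}}|\hat t_j-t_j|\le1/\log n$.*

*(b) $\max_{z\in\mathcal Z}|\hat F(z)-F(z)|=O_p(n^{-1/2})$.*

*(c) If all $\theta_j\le1$, then $\|S\|\le2+o_p(1)$.*

*Proof.* Complete $V$ to an orthogonal matrix $(V,V_\perp)$, and let $A$ be the matrix of Lemma 1 for $Z=EV_\perp$. Then
$$
S=A+BB^\top,\qquad B=H\Theta^{1/2}+\sqrt{\gamma/n}\,EV,
$$
and $A$, $B$, $w$ are independent. Put $\Lambda=(I+\Theta)^{1/2}$ and $\bar B=B\Lambda^{-1}$. Since $EV$ is standard Gaussian, we have, uniformly in $\Theta$,
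$$
\bar B^\top\bar B=\Lambda^{-2}(\Theta+\gamma I)+O_p(n^{-1/2}),\qquad \bar B^\top u=\Lambda^{-1}\Theta^{1/2}r+O_p(n^{-1/2}). \tag{8}
$$
We first prove the lemma with $S$ in place of $\hat S$.

*Eigenvalues.* Put $\eta=1/(4\log n)$ and take $0<t\le1-\eta$. With high probability, $(t+t^{-1})I-A$ is positive definite, and its inverse is $tG$. By Sylvester's law of inertia, the number of eigenvalues of $S$ above $t+t^{-1}$ equals the number of positive eigenvalues of
$$
t\bar B^\top G\bar B-\Lambda^{-2}=\frac1{1+\gamma t}\operatorname{diag}\Bigl(\frac{t\theta_i-1}{1+\theta_i}\Bigr)+o_p(\eta). \tag{9}
$$
Here we used Lemma 1 and (8). The function $(t\theta-1)/(1+\theta)$ increases with $\theta$.

If $t=t_j-\eta>0$, the diagonal entries of the main term with $i\ge j$ are at most $-\eta/4$. Then (9) has at most $j-1$ positive eigenvalues, so $\hat t_j\ge t$. If $t=t_j+\eta\le1-\eta$, the entries with $i\le j$ are at least $\eta/4$, so $\hat t_j<t$. Including the trivial boundary cases, we obtain $t_j-\eta\le\hat t_j\le t_j+2\eta$ with high probability. Together with $S\succeq A$, this also proves (c).

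*Resolvents.* Fix $z\ge2$ and let $R=\{A+(z+z^{-1})I\}^{-1}$. Lemma 1 with $t=-1/z$ gives $x^\top Ry=x^\top y/(z-\gamma)+O_p(n^{-1/2})$. The Woodbury identity gives
$$
u^\top\{S+(z+z^{-1})I\}^{-1}u=u^\top Ru-u^\top R\bar B\,(\Lambda^{-2}+\bar B^\top R\bar B)^{-1}\bar B^\top Ru. \tag{10}
$$
By (8),
$$
\Lambda^{-2}+\bar B^\top R\bar B=\frac{\Lambda^{-2}(zI+\Theta)}{z-\gamma}+O_p(n^{-1/2}).
$$
The main term is at least $I/z$ for every $\Theta$, so inversion preserves the order of the error. Hence (10) equals $\{1-F(z)\}/(z-\gamma)+O_p(n^{-1/2})$.

For $z=0$,
$$
\hat F(0)-F(0)=\frac{\|(I-HH^\top)\varepsilon\|^2-n\tau^2}{\|w\|^2}=O_p(n^{-1/2}),
$$
because
$$
\|w\|^2=(\|\beta\|^2+n\tau^2)\{1+o_p(1)\}. \tag{11}
$$

*Estimated variance.* For $j>q_{\max}$, interlacing gives $\lambda_j(A)\le\lambda_j(S)\le\lambda_{j-q_{\max}}(A)$. Thus
$$
\sum_{j>q_{\max}}\lambda_j(S)=\operatorname{tr}A+O_p(1)=-n\gamma+O_p(1).
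$$
It follows that $\hat\sigma^2=1+O_p\{(np)^{-1/2}\}$, and so
$$
\hat S=\{1+O_p(n^{-1})\}S+O_p(n^{-1})I
$$
with scalar errors. With high probability $S+(z+z^{-1})I\succeq I/4$, so replacing $S$ by $\hat S$ changes (2) by $O_p(n^{-1})$. It also changes $y_j=1/\max\{\lambda_j(S),2\}$ by $O_p(n^{-1})$. The map $y\mapsto2y/(1+\sqrt{1-4y^2})$, which sends $y_j$ to $\hat t_j$, is $1/2$-Hölder on $[0,1/2]$. Hence $\hat t_j$ changes by $O_p(n^{-1/2})$. This proves (a) and (b). ∎

### A.4 Proof of Theorem 1

By Lemma 2, the candidate $(\theta_j,r_j^2)_{j\le q_0}$ is admissible with high probability, and $\Delta_{q_0}=O_p(1)$. Since $\Delta_q\ge0$ and $a_n\to\infty$, we have $\Pr(\hat q>q_0)\to0$.

It remains to exclude underfitting when $q_0\ge1$. Appending a sufficiently small strength with weight zero shows that $\Delta_q$ is nonincreasing in $q$. It therefore suffices to prove that $\Delta_{q_0-1}/a_n\to\infty$ in probability.

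By passing to subsequences, we may assume that $q_0$ is constant and that each $\theta_j$ has a limit in $[0,\infty]$. Let $s$ be the number of limits exceeding one. Choose $\zeta\in(0,\delta)$ so that these $s$ limits exceed $1+2\zeta$. On the event of Lemma 2(a), for large $n$, every admissible candidate satisfies
$$
\theta_j,\theta'_j\ge1+2\zeta\quad(j\le s),\qquad \theta_j,\theta'_j\le1+\zeta\quad(j>s). \tag{12}
$$
If $s=q_0$, no candidate of rank $q_0-1$ is admissible and we are done.

Suppose $s<q_0$, and take any admissible candidate of rank $q_0-1$. Let $F'(z)=\sum_j\omega'_j\theta'_j/(z+\theta'_j)$ be its fitted function. Define
$$
\pi(x)=\prod_{s<i<q_0}(x-\theta'_i),\qquad
\Pi(x)=\pi(x)^2\prod_{i\le s}\Bigl(1-\frac x{\theta_i}\Bigr)\Bigl(1-\frac x{\theta'_i}\Bigr).
$$
The polynomial $\Pi$ has degree $2q_0-2<|\mathcal Z|$, and its coefficients are bounded by (12). Partial fractions give, for $x>0$,
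$$
\psi(x):=\frac{x\,\Pi(x)}{\prod_{z\in\mathcal Z}(z+x)}=\sum_{z\in\mathcal Z}\alpha_z\frac x{z+x},\qquad|\alpha_z|\le C.
$$
The function $\psi$ vanishes at every candidate strength and at $\theta_1,\dots,\theta_s$. For $j>s$, (12) gives $\psi(\theta_j)\ge c\,\theta_j^{\,\iota}\pi(\theta_j)^2$, because the factor $x$ cancels exactly when $0\in\mathcal Z$. Consequently
$$
C\max_{z\in\mathcal Z}|F(z)-F'(z)|\ge\sum_z\alpha_z\{F(z)-F'(z)\}=\sum_{j>s}r_j^2\psi(\theta_j)\ge c\sum_{j>s}r_j^2\theta_j^{\,\iota}\pi(\theta_j)^2. \tag{13}
$$

Since the index is positive, the $\theta_j$ with $s<j\le q_0$ are distinct. The polynomial $\pi$ is monic of degree $q_0-s-1$. Comparing leading coefficients in Lagrange's interpolation formula gives
$$
1=\sum_{j>s}\frac{\pi(\theta_j)}{\prod_{i>s,\,i\ne j}(\theta_j-\theta_i)}.
$$
Hence some $j>s$ satisfies
$$
\pi(\theta_j)^2\ge q_{\max}^{-2}\prod_{i>s,\,i\ne j}(\theta_j-\theta_i)^2. \tag{14}
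$$

For every $j>s$ we have $(1+\delta)\sqrt n\,b_j\ge\mathcal I_n(1+\delta)\to\infty$, so $\beta_j^2/\tau^2\ge nb_j\to\infty$. Since $r_j=(\beta_j+h_j^\top\varepsilon)/\|w\|$, (11) shows that $r_j^2\ge b_j/2$ for all such $j$ with high probability. Neither this event nor the constants depend on the candidate. Combining (13), (14) and Lemma 2(b) yields, with high probability,
$$
\Delta_{q_0-1}\ge c\,\mathcal I_n(1+\delta)-O_p(1).
$$
This completes the proof. ∎

### A.5 A Gaussian Substitute for the Weak-Factor Model

Let $g_0$ be the density of an $N\times k$ matrix with independent $N(0,1/N)$ entries. It is constant on matrices with orthonormal columns. For another density $g$, put $\mathcal R(g)=\langle g\rangle/\langle g_0\rangle$.

**Lemma 3.** *Fix $k\ge1$, $c_0\in(0,1]$ and $M>0$. Let $g$ be a Gaussian density on $\mathbb R^{N\times k}$ with arbitrary mean and covariance at least $(c_0/N)I_{Nk}$. For $N\ge N_0(k,c_0,M)$, we have $\mathcal R(g)\le C(k,c_0)$. If, in addition, $Y\sim g$ satisfies $\Pr(\|Y^\top Y-I\|\le M/\sqrt N)\ge1/2$, then $\mathcal R(g)\ge c(k,c_0,M)>0$.*

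*Proof.* Write $Y=Y_1+\sqrt{c_0/N}\,Z$, where $Z$ is standard Gaussian and independent of $Y_1$. Given $Y_1$, split $Y$ along a $k$-dimensional subspace containing the columns of $Y_1$ and along its orthogonal complement. This gives
$$
T:=\sqrt N(Y^\top Y-I)=T_1+c_0\Xi,\qquad \Xi=\frac{W-(N-k)I}{\sqrt N},
$$
where $W\sim\mathrm{Wishart}_k(N-k,I)$ is independent of $T_1$.

For large $N$, the density $\varphi_N$ of $\Xi$ is bounded and continuous. By (R3), it converges uniformly to a nondegenerate Gaussian density on symmetric matrices. Therefore $T$ has the continuous density
$$
f_g(x)=c_0^{-k(k+1)/2}\,\mathbb E\varphi_N\{(x-T_1)/c_0\}\le C.
$$
Under the additional hypothesis, tightness of $\Xi$ shows that $T_1=T-c_0\Xi$ lies in a fixed ball with probability at least $1/4$. Hence $f_g(0)\ge c$. Both bounds apply to $g_0$, with constants depending only on $k$. The density in (R4) is also continuous, so $\mathcal R(g)=f_g(0)/f_{g_0}(0)$. ∎

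For $\delta\in(0,1)$, define
$$
\Omega=\{\|S\|\le2+\delta^2/2\},\qquad K(\theta,x)=\frac{1+\gamma\theta}{1+\theta^2-\theta x}.
$$
If $0\le\theta\le1-\delta$ and $|x|\le2+\delta^2/2$, the denominator lies in $[\delta^2/2,5]$.

**Lemma 4.** *Assume (B1) and (B2), with fixed rank $k$ and all $\theta_j\le1-\delta$. Let $P$ be the law of $(X,w)$ when $H$ and $V$ are independent and Haar distributed. Let $Q$ be the law under which $X$ is standard Gaussian and $w\mid X\sim N(0,\Sigma)$, where*
$$
\Sigma=\tau^2I+\frac1n\sum_{j\le k}\beta_j^2K(\theta_j,S)\quad\text{on }\Omega, \tag{15}
$$
*and $\Sigma=I$ off $\Omega$. Then $P$ and $Q$ are mutually contiguous.*

*Proof.* By Lemmas 1 and 2(c), $\Omega$ has high probability under both laws. The choice of $\Sigma$ off $\Omega$ is thus immaterial, and the case $k=0$ is immediate. Let $k\ge1$, and rescale $w$ so that $\tau=1$.

*Step 1: Gaussian loadings.* Let $\tilde P$ be obtained from $P$ by drawing $V$ from $g_0$, with $N=p$. Given $H$, the variables $w$, $(I-HH^\top)X$ and $Y=X^\top H$ are independent. Only the law of $Y$ differs between the two models, and $Y$ equals $VD$ plus standard Gaussian noise.

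Let $g_Y$ be the posterior density of $V$ under $\tilde P$. By Bayes' formula, the likelihood ratio of $P$ to $\tilde P$ for $(H,X,w)$ is $\mathcal R(g_Y)$. The density $g_Y$ is Gaussian, with independent entries of variances $1/(p+d_j^2)\ge1/(2p)$. Lemma 3 gives $\mathcal R(g_Y)\le C$.

Averaging the posterior returns the prior, so
$$
\mathbb E_{\tilde P}\Pr\nolimits_{g_Y}(\|V^\top V-I\|>M/\sqrt p)\le C/M^2.
$$
Markov's inequality and Lemma 3 give $1/\mathcal R(g_Y)=O_p(1)$ under $\tilde P$. Hence $P$ and $\tilde P$ are mutually contiguous. In particular, $\tilde P(\Omega)\to1$.

*Step 2: an exact likelihood ratio.* Under $\tilde P$ and given $H$, the columns of $X$ are independent $N(0,I+HD^2H^\top/p)$ vectors. Their density relative to the standard Gaussian law is
$$
\prod_j(1+d_j^2/p)^{-p/2}\exp\Bigl\{\frac{d_j^2\|X^\top h_j\|^2}{2(p+d_j^2)}\Bigr\}. \tag{16}
$$
On $\Omega$, put $K_j=K(\theta_j,S)$. Direct substitution shows that
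$$
nK_j^{-1}=(n+d_j^2)I-\frac{d_j^2}{p+d_j^2}XX^\top.
$$
Let $g_X$ be the density of an $n\times k$ matrix with independent columns $N(0,K_j/n)$, and now take $N=n$ in $g_0$. For $H$ with orthonormal columns, (16) equals $e^{\ell(X)}g_X(H)/g_0(H)$, where
$$
\ell(X)=\frac12\sum_j\bigl\{d_j^2-p\log(1+d_j^2/p)+\log\det K_j\bigr\}.
$$
If $H\sim g_X$ and $w=H\beta+\varepsilon$, then $w\sim N(0,\Sigma)$. Let $g_{X,w}$ be the posterior density of $H$ in this auxiliary Gaussian model. Multiply (16) by the density of $w$ given $H$, and average over Haar measure. We obtain
$$
\frac{d\tilde P}{dQ}=e^{\ell(X)}\,\mathcal R(g_{X,w})\qquad\text{on }\Omega. \tag{17}
$$

*Step 3: the second factor.* The precision matrix of $g_{X,w}$ has norm at most $n\max_j\|K_j^{-1}\|+\|\beta\|^2\le Cn$, by (B2). Hence $\mathcal R(g_{X,w})\le C$ on $\Omega$.

Under $Q$, Lemma 1 gives $\operatorname{tr}K_j/n=1+O_p(n^{-1/2})$. For $H\sim g_X$, the matrix $H^\top H$ has conditional mean $\operatorname{diag}(\operatorname{tr}K_j/n)$ and entrywise variances at most $C/n$. So $\sqrt n(H^\top H-I)$ is tight in the auxiliary model, whose $(X,w)$ marginal agrees with $Q$ on $\Omega$. As in Step 1, Markov's inequality and Lemma 3 give $1/\mathcal R(g_{X,w})=O_p(1)$ under $Q$.

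*Step 4: the first factor.* Extend $\ell$ to all $X$ by truncating each eigenvalue of $S$ to $[-2-\delta^2/2,\,2+\delta^2/2]$. A singular value $x$ of $X$ corresponds to the eigenvalue $(x^2-n-p)/\sqrt{np}$. Where the truncation is inactive we have $x^2\le5p$, so the truncated map is $C/\sqrt n$-Lipschitz.

The vector of singular values is 1-Lipschitz in Frobenius norm, by Mirsky's inequality. Summing over the $n$ singular values shows that $\ell$ is $C$-Lipschitz in Frobenius norm. With $m_n=\mathbb E_Q\ell$, Gaussian concentration gives
$$
\mathbb E_Qe^{x(\ell-m_n)}\le e^{Cx^2}\qquad\text{for all }x\in\mathbb R.
$$

By (17), $\tilde P(\Omega)\le Ce^{m_n}$, so $m_n$ is bounded below. Under $Q$, the ratio $d\tilde P/dQ$ is $O_p(1)$ by Markov's inequality. So are $\ell-m_n$ and $1/\mathcal R(g_{X,w})$. Hence (17) also shows that $m_n$ is bounded above.

It follows that $(d\tilde P/dQ)^{-1}=O_p(1)$ under $Q$, so $Q\triangleleft\tilde P$. Conversely, for any event $B$, the Cauchy–Schwarz inequality gives
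$$
\tilde P(B)\le\tilde P(\Omega^c)+C(\mathbb E_Qe^{2\ell})^{1/2}Q(B)^{1/2}\le o(1)+CQ(B)^{1/2}.
$$
Thus $\tilde P\triangleleft Q$, and Step 1 completes the proof. ∎

### A.6 Proof of Theorem 2

Rescale $w$ so that $\tau=1$. Let $j_*$ attain the minimum in $\mathcal I_n(1-\delta)$, and put
$$
\mathcal W=\{j\le q_0:\theta_j\le1-\delta/2\},\qquad k=|\mathcal W|,\qquad s=q_0-k.
$$
After splitting the sequence into finitely many subsequences, we may treat $j_*$, $k$ and $s$ as constant.

*The priors.* In both models, give the first $s$ factors their original $d_j$ and $\beta_j$, and set $h_j=e_j$ and $v_j=e_j$. Draw the remaining left and right singular vectors independently from Haar measure on the last $\tilde n=n-s$ and $\tilde p=p-s$ coordinates.

The lower right block of $X$ and the last $\tilde n$ entries of $w$ then follow the model of Lemma 4, with $\delta/4$ in place of $\delta$. Indeed, for $j\in\mathcal W$ and large $n$,
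$$
\tilde\theta_j:=d_j^2/\sqrt{\tilde n\tilde p}=\theta_j\sqrt{np/(\tilde n\tilde p)}\le1-\delta/4.
$$
From now on, $S$, $K$, $\gamma$ and $\Omega$ refer to this block.

*Removing one factor.* Define
$$
\mu=\sum_{j\in\mathcal W}\omega_j\delta_{\tilde\theta_j},\qquad \omega_j=\tilde\theta_j^{\,\iota}\beta_j^2/\tilde n,
$$
where $\delta_x$ is the unit mass at $x$. If $\mu$ has $k$ atoms, let $\mu'=\sum_{i<k}\omega'_i\delta_{\theta'_i}$ be its Gauss rule. Otherwise let $\mu'=\mu$, written with $k-1$ terms by adding zero weights at $\tilde\theta_{j_*}$, and set $\mathcal E=0$. In both cases the error formula in (7) holds. Using the monic polynomial $\prod_{i\in\mathcal W\setminus\{j_*\}}(x-\tilde\theta_i)$ gives
$$
\mathcal E\le\omega_{j_*}\prod_{i\in\mathcal W\setminus\{j_*\}}(\tilde\theta_i-\tilde\theta_{j_*})^2\le\frac{C\,\mathcal I_n(1-\delta)}{\sqrt n}=O(n^{-1/2}). \tag{18}
$$
The second inequality uses two facts. First, $\beta_j^2/\tilde n\le Cb_j$ by (B2). Second, $|\theta_i-\theta_{j_*}|\ge\delta/2$ for $i\notin\mathcal W$.

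Give the second model $k-1$ weak factors, with
$$
d_i'^{\,2}=\theta'_i\sqrt{\tilde n\tilde p}>0,\qquad \beta_i'^{\,2}=\tilde n\,\omega'_i/(\theta'_i)^{\iota}.
$$
Its total rank is $q_0-1$. If $\iota=0$, put $\tau'=1$. If $\iota=1$, put
$$
\tau'^{\,2}=1+\int x^{-1}d(\mu-\mu').
$$
The even derivatives of $x^{-\iota}$ are nonnegative on $(0,\infty)$. By (7), $\sum_i\beta_i'^{\,2}\le\sum_{j\in\mathcal W}\beta_j^2$, and hence $1\le\tau'\le C$. Lemma 4 therefore applies to the second block model as well.

*Comparing the substitutes.* Let $Q,Q'$ be the two Gaussian substitutes, with covariance matrices $\Sigma,\Sigma'$ given by (15). On $\Omega$,
$$
\Sigma-\Sigma'=\int f(\theta,S)\,d(\mu-\mu')(\theta).
$$
Here $f=K$ if $\iota=0$, while for $\iota=1$
$$
f(\theta,x)=\frac{K(\theta,x)-1}{\theta}=\frac{\gamma+x-\theta}{1+\theta^2-\theta x}.
$$
The denominator is bounded away from zero on the relevant compact set, so $\partial_\theta^{2k-2}f$ is uniformly bounded there. Apply (7) at each eigenvalue of $S$ and use (18). This gives
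$$
\|\Sigma-\Sigma'\|_F\le C\sqrt n\,\mathcal E=O(1).
$$
The two laws have the same $X$ marginal, they agree off $\Omega$, and $\Sigma,\Sigma'\succeq I$. Therefore
$$
\mathrm{KL}(Q\|Q')+\mathrm{KL}(Q'\|Q)=\tfrac12\,\mathbb E\operatorname{tr}\{(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}\}\le\tfrac12\,\mathbb E\|\Sigma-\Sigma'\|_F^2=O(1).
$$
Thus $Q$ and $Q'$ are mutually contiguous. By Lemma 4, so are the two block models.

*The full data.* The remaining entries of $X$ have the same law in both models. The first $s$ entries of $w$ have equal means and variances $1$ and $\tau'^{\,2}\in[1,C]$, so their laws are mutually contiguous. These parts are independent of each other and of the block. Finite products preserve contiguity, which proves the first assertion.

A conservative selector satisfies $\Pr(\tilde q\ge q_0)\to0$ uniformly over the singular vectors of the second model, because it does so along every sequence. This probability therefore tends to zero under the second mixture and, by contiguity, under the first. The infimum over $(H,V)$ is at most the mixture average. ∎

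### A.7 Proofs of the Corollaries

For Corollary 1, the separation assumption gives $\mathcal I_n(1-\delta)=\mathcal I_n(1)=\mathcal I_n(1+\delta)$ for some $\delta>0$ and all large $n$. If this quantity diverges, apply Theorem 1 with $a_n=\min\{\mathcal I_n(1),n\}^{1/2}$. The conclusion is uniform in $(H,V)$ because it holds along every sequence. Otherwise, apply Theorem 2 along a subsequence on which the index is bounded.

For Corollary 2, note that $L_n=\theta_{q_0}n^{1/(4k-2)}$. Any two of the last $k$ strengths differ by at least $c\,\theta_{q_0}$. Each of the other strengths is at distance at least $\delta/2$ from $[0,1+\delta/2]$. Hence
$$
\mathcal I_n(1+\delta/2)\ge c'\sqrt n\,\min(\theta_{q_0},1)^{2k-1}=c'\min\{L_n^{2k-1},\sqrt n\},
$$
and Theorem 1 applies. In the converse case, the last $k$ strengths are $O(n^{-1/(4k-2)})$. Then (5) gives $\mathcal I_n(1/2)=O(1)$, and Theorem 2 applies. ∎

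## References

Abi Younes, C., Ding, X. and Trogdon, T. (2025). A Lanczos-based algorithmic approach for spike detection in large sample covariance matrices. arXiv:2504.03066.

Bai, Z., Choi, K. P. and Fujikoshi, Y. (2018). Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Ann. Statist.* 46.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Bair, E., Hastie, T., Paul, D. and Tibshirani, R. (2006). Prediction by supervised principal components. *J. Amer. Statist. Assoc.* 101.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

Bhattacharya, R. N. and Rao, R. R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley.

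Chakraborty, A., Mukherjee, S. S. and Chakrabarti, A. (2020). High dimensional PCA: a new model selection criterion. arXiv:2011.04470.

Das, P., Song, J., Mohanraj, L., Aberg, K. A., Li, Y. and Guha, S. (2026). Supervised low-rank structure discovery for developmental epigenetic aging in ultra-high-dimensional DNA methylation data. arXiv:2606.09089.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

Drton, M., McCormack, A. and Windisch, D. (2026). Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* 43.

Feldman, M. J. (2021). Spiked singular values and vectors under extreme aspect ratios. arXiv:2104.15127.

Gautschi, W. (2004). *Orthogonal Polynomials: Computation and Approximation.* Oxford University Press.

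Giglio, S., Xiu, D. and Zhang, D. (2023). Prediction when factors are weak. Becker Friedman Institute working paper.

Guionnet, A. and Maïda, M. (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* 222.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Helland, I. S. (1988). On the structure of partial least squares regression. *Comm. Statist. Simulation Comput.* 17.

Hounyo, U. and Li, Z. (2026). Supervised mixed-frequency learning for macro-financial forecasting when factors are weak. arXiv:2608.12589.

Hu, J., Zhang, J., Guo, J. and Zhu, J. (2020). Limiting laws and consistent estimation criteria for fixed and diverging number of spiked eigenvalues. arXiv:2012.08371.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

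Kritchman, S. and Nadler, B. (2009). Non-parametric detection of the number of signals: hypothesis testing and random matrix theory. *IEEE Trans. Signal Process.* 57.

Lettau, M. and Pelger, M. (2020). Estimating latent asset-pricing factors. *J. Econometrics* 218.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.

Noiry, N. (2019). Spectral measures of spiked random matrices. arXiv:1903.11731.

Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. *Ann. Statist.* 42.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
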